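\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\III}{\mathbf{1}}
\DeclareMathOperator{\adj}{adj}

\title{Perfect validity of the CUSUM procedure\\under serial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For IID observations the conformal CUSUM procedure is perfectly valid:
  whatever the data distribution,
  its false alarms have exactly the distribution
  that those of the standard CUSUM procedure have under a postulated ``soft'' model.
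  We determine what this property costs under four kinds of dependence.
  For stationary Markov chains of a given order on a finite alphabet,
  the cost can be made arbitrarily small over any fixed horizon after a late changepoint.
  The other three answers are stated for IID soft models.
  For stationary $m$-dependent sequences the cost is again arbitrarily small.
  For finite Markov chains of order $r$ with an arbitrary initial state
  it is exactly $r$ observations.
  Under any strictly positive bound on the $\beta$-mixing coefficients,
  perfectly valid procedures have negligible power over a fixed horizon
  at all but logarithmically many changepoints.
\end{abstract}

\section{Introduction}

The CUSUM procedure \cite{Page:1954} detects a change in a stream of observations
by monitoring a likelihood ratio martingale.
If the distributions before and after the change are given,
it is exactly optimal for independent observations \cite{Moustakides:1986}
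and asymptotically optimal for wide classes of dependent ones \cite{Lai:1998}.
Its guarantees about false alarms, however,
are lost when the pre-change distribution is misspecified.

Vovk, Nouretdinov, and Gammerman \cite{Vovk/etal:2024}
removed this defect for independent and identically distributed (IID) observations.
Following what they call the Burnaev--Wasserman programme,
they use the postulated pair of distributions only as a \emph{soft model},
under which efficiency is measured.
They construct a conformal test martingale that has, under every IID distribution,
exactly the distribution of the likelihood ratio martingale under the soft model.
This is \emph{perfect validity}.
It is much stronger than a bound on the frequency of false alarms,
since every table and simulation for the false alarms of the standard procedure remains exact.
They also show, in the Bernoulli case,
that the two martingales grow alike after a late changepoint.
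First-order optimal detection delays for conformal methods
have since been obtained by Bhattacharyya and Ramdas \cite{Bhattacharyya/Ramdas:2026},
also for independent observations.

Monitored data are rarely independent,
and in this paper we ask how much dependence
is compatible with having both perfect validity and efficiency.
Precise definitions are given in Sect.~\ref{sec:setting}.
In brief, the answers are as follows.
\begin{itemize}
\item
  For stationary Markov chains of a given order $r$ on a finite alphabet,
  with a soft model consisting of two positive kernels,
  perfect validity can be attained with an arbitrarily small loss of efficiency
  over any fixed horizon after a late changepoint (Theorem~\ref{thm:stationary}).
\item
  If validity is required for every initial state of the chain, the situation changes.
  The outputs of a perfectly valid procedure must then be independent of the current state,
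  and this is the only obstruction:
  every procedure having this property under the soft model
  has a perfectly valid version that imitates it after a late changepoint
  (Theorem~\ref{thm:blind}).
  For IID soft models the cost is exactly $r$ observations (Corollary~\ref{cor:lag}).
\item
  For stationary sequences in any standard Borel space
  whose $\beta$-mixing coefficients obey a given bound,
  and for IID soft models, there is a dichotomy.
  If the bound vanishes at some lag,
  the loss is again arbitrarily small (Theorem~\ref{thm:finite}).
  If it never vanishes, then, however fast it decays,
  all but $O(\ln n)$ of the first $n$ possible changepoints
  are essentially undetectable within a fixed horizon (Theorem~\ref{thm:mixing}).
\end{itemize}
The two results on arbitrarily small loss are existence theorems.
Their constructions are explicit,
but we claim neither good rates nor computational efficiency for them.

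Most distribution-free guarantees for dependent data are approximate
\cite{Chernozhukov/etal:2018,Barber/Pananjady:2025}
or conservative;
an example of the latter is the e-detector for two-state Markov chains
in \cite[App.~A]{Saha/Ramdas:2026}.
Finite-sample methods are known for a single test or prediction
based on a Markov chain \cite{Besag/Mondal:2013,Nettasinghe/etal:2023}.
Hore and Ramdas \cite{Hore/Ramdas:2026} localize a changepoint offline
in $m$-dependent data,
and they remark that finite-sample validity is generally unavailable beyond $m$-dependence.
The work closest to ours is the theory of online compression models
\cite[Chap.~8]{Vovk/etal:2005book},
which produces independent uniform p-values for finite Markov chains
by conditioning on the initial state and the transition counts.
Such p-values are valid for every initial state,
and so they cannot avoid the cost of $r$ observations.
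Theorem~\ref{thm:stationary} therefore needs a different source of exactness.
In classical terms \cite[Chap.~4]{Lehmann/Romano:2022},
it is based on similar tests that do not have Neyman structure.

After the definitions in Sect.~\ref{sec:setting},
we treat stationary Markov chains in Sect.~\ref{sec:stationary}
and chains with an arbitrary initial state in Sect.~\ref{sec:arbitrary}.
Section~\ref{sec:mixing} is devoted to finite dependence and mixing,
and Sect.~\ref{sec:conclusion} lists open problems.
The combinatorial estimates are proved in the appendices.

\section{Perfect validity and its cost}
\label{sec:setting}

The observations $z_1,z_2,\dots$ take values in a standard Borel space $\Z$.
We use two kinds of soft models.
\begin{itemize}
\item
  An \emph{IID soft model} is a pair $(Q_0,Q_1)$ of equivalent probability measures on $\Z$.
  We set $L:=\mathrm{d}Q_1/\mathrm{d}Q_0\in(0,\infty)$ and $L_n:=L(z_n)$.
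\item
  In a \emph{Markov soft model} of order $r\ge1$,
  the space $\Z$ is finite with at least two elements,
  and $s_n:=(z_{n-r+1},\dots,z_n)\in\Z^r$ is the \emph{state}.
  The model is a pair of strictly positive kernels $Q_0(z\mid s)$ and $Q_1(z\mid s)$,
  and $L_n:=Q_1(z_n\mid s_{n-1})/Q_0(z_n\mid s_{n-1})$.
  The initial state $s_0$ is observed,
  and under the soft model it has the stationary distribution $\pi$ of $Q_0$.
\end{itemize}
Under $\P_{N_0}$, the observations $z_1,\dots,z_{N_0}$ are generated from $Q_0$
and the later ones from $Q_1$.
Under $\P_\infty$ there is no change.
The \emph{likelihood ratio martingale} (LRM) is $S_n:=L_1\cdots L_n$.
The CUSUM procedure with threshold $c>1$ raises alarms at the times
\begin{equation}\label{eq:CUSUM}
  \tau_k:=\min\Bigl\{n>\tau_{k-1}:S_n\ge c\min_{\tau_{k-1}\le i<n}S_i\Bigr\},
  \qquad \tau_0:=0.
\end{equation}

A \emph{procedure} $Y$ outputs at step $n$ an element $Y_n$ of a standard Borel space.
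The output is a measurable function of the observations seen so far
and of random numbers independent of the data.
We write $Y^n:=(Y_1,\dots,Y_n)$.
A procedure is \emph{perfectly valid} for a class $\mathcal M$ of data distributions
if its output sequence has the same distribution under all $P\in\mathcal M$.
To compare two procedures after a change,
let $d_{N_0,N_1}(Y,\bar Y)$ be the total variation distance
between the distributions of $Y^{N_0+N_1}$ and $\bar Y^{N_0+N_1}$ under $\P_{N_0}$.

We say that perfect validity for $\mathcal M$ is \emph{free}, for a given soft model,
if for every horizon $N_1$ and every $\epsilon>0$ there is a procedure $\bar S$ such that:
\begin{itemize}
\item[(V)]
  under every $P\in\mathcal M$, the sequence $\bar S_1,\bar S_2,\dots$
  has the distribution that the LRM has under $\P_\infty$;
\item[(E)]
  $\limsup_{N_0\to\infty}d_{N_0,N_1}(S,\bar S)\le\epsilon$.
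\end{itemize}
The procedure $\bar S$ may not depend on $N_0$.
Property (V) is the conclusion of \cite[Proposition~1]{Vovk/etal:2024}
with the IID distributions replaced by $\mathcal M$.
If $\bar S$ is used in \eqref{eq:CUSUM},
the false alarms have exactly their nominal distribution, for every $c$.
By (E), for late changepoints the distribution of the detection delay, censored at $N_1$,
is within $\epsilon+o(1)$ of that for the standard CUSUM procedure.
The same holds for any other rule based on the LRM,
such as the Shiryaev--Roberts procedure.

Property (E) can be checked using only $\P_\infty$.

\begin{lemma}\label{lem:transfer}
  If $\bar S$ and $S$ have the same distribution under $\P_\infty$, then
  \[
    d_{N_0,N_1}(S,\bar S)
    \le
    \E_\infty\left|\frac{S_{N_0+N_1}}{S_{N_0}}-\frac{\bar S_{N_0+N_1}}{\bar S_{N_0}}\right|.
  \]
\end{lemma}

\begin{proof}
  Let $n:=N_0+N_1$.
  Up to step $n$, the density of $\P_{N_0}$ with respect to $\P_\infty$ is $S_n/S_{N_0}$.
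  For every measurable $A$ we therefore have
  \begin{align*}
    \P_{N_0}(\bar S^n\in A)&=\E_\infty\bigl((S_n/S_{N_0})\III_A(\bar S^n)\bigr),\\
    \P_{N_0}(S^n\in A)&=\E_\infty\bigl((S_n/S_{N_0})\III_A(S^n)\bigr)
    =\E_\infty\bigl((\bar S_n/\bar S_{N_0})\III_A(\bar S^n)\bigr).
  \end{align*}
  It remains to subtract.
\end{proof}

\section{Stationary Markov chains}
\label{sec:stationary}

In this section and the next we fix a Markov soft model of order $r$.
All chains are time-homogeneous.

\begin{theorem}\label{thm:stationary}
  Let $\Z$ be finite.
  For every Markov soft model of order $r$,
  perfect validity for the class of all stationary Markov chains of order $r$ is free.
\end{theorem}

A \emph{transition} is a word $e\in\Z^{r+1}$,
regarded as an edge from its first $r$ letters to its last $r$ letters.
Let $q_e>0$ be its probability under $\P_\infty$.
The \emph{summary} $T_n$ of a path $s_0,\dots,s_n$
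consists of $s_0$ and the numbers $n_e$ of occurrences of the transitions.
It determines $s_n$, as we can see by comparing the numbers of entries into and exits from each state.
Under any Markov chain of order $r$, all paths with the same summary are equally likely.
Thus $\E(\cdot\mid T_n)$ is a uniform average over paths
and can be computed without knowing the chain.
We call $T_n$ \emph{regular} if $n_e\ge\kappa n$ for all $e$,
where $\kappa:=\frac19\min_eq_e$.

We will construct independent uniform p-values from which, under $\P_\infty$,
most observations can be recovered as soon as they are made.
We first do this for one block of steps, using nothing but stationarity.
Then we use the summaries to join infinitely many blocks.

Order $\Z$ and call its first letter $0$.
For each state $s$, split $[0,1]$ into consecutive intervals of lengths $Q_0(z\mid s)$,
and let $\varphi(s,p)$ be the letter whose interval contains $p$.
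Fix a block length $\ell\ge1$.
For $y=(y_1,\dots,y_j)\in[0,1]^j$, $0\le j\le\ell$, set
\[
  H_t^y
  :=
  \prod_{i=1}^j
  \frac{\III\{\varphi(s_{t+i-1},y_i)=z_{t+i}\}}{Q_0(z_{t+i}\mid s_{t+i-1})}.
\]
As a function of $y$, this is the density of the p-values
that a believer in $Q_0$ would output at steps $t+1,\dots,t+j$.
For fixed $y$, it has mean $1$ under $\P_\infty$ and is at most $q^{-\ell}$,
where $q:=\min_{z,s}Q_0(z\mid s)$.
Under other chains its mean need not be $1$,
and we correct this by subtracting an average of its past values.

Consider the block of steps $N+1,\dots,N+\ell$ for a large $N$,
and put $M:=\lfloor N/8\rfloor$.
A stretch of $k\le M$ consecutive observations is \emph{bad}
if the number of occurrences in it of some word of length at most $\ell+r$
differs by more than $M^{2/3}$ from $k$ times the $\P_\infty$-probability of that word.
Let $\chi_t:=1$ if $z_{t-2M+1},\dots,z_t$ contains no bad stretch, and $\chi_t:=0$ otherwise.
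With $J:=\{N-\ell-M+1,\dots,N-\ell\}$, define
\begin{equation}\label{eq:G}
  R_N^y:=\frac1M\sum_{t\in J}\chi_t(H_t^y-1),
  \qquad
  G_N^y:=\chi_N(H_N^y-1)-R_N^y.
\end{equation}
If $y$ has length $j$, then $G_N^y$ is known at step $N+j$.
Integrating out $y_j$ gives $G_N^{(y_1,\dots,y_{j-1})}$,
and $G_N^y=0$ for the empty $y$.

\begin{lemma}\label{lem:block}
  Fix $\ell$ and $\eta>0$. For all sufficiently large $N$ and all $y$:
  \begin{itemize}
  \item[(i)] $G_N^y$ has mean $0$ under every stationary distribution;
  \item[(ii)] $|R_N^y|\le\eta$ on every path;
  \item[(iii)] if $T_N$ is not regular, then all $\chi_t$ in \eqref{eq:G} vanish, and so $G_N^y=0$;
  \item[(iv)] $\P_\infty(\chi_N=0)\le\eta$.
  \end{itemize}
\end{lemma}

\begin{proof}
  The variables $\chi_t(H_t^y-1)$ are shifts of one another, which gives (i).

  A bad stretch forces $\chi_t=0$ for at least $M+1$ consecutive values of $t$.
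  Since $|J|=M$, the set $\{t\in J:\chi_t=1\}$ is empty or an interval $\{t_1,\dots,t_2\}$.
  In the latter case the stretch $z_{t_1},\dots,z_{t_2}$ is not bad, because $\chi_{t_2}=1$.
  Now $H_t^y-1$ is a function of a word of length at most $\ell+r$.
  It has mean $0$ under $\P_\infty$ and is bounded uniformly in $y$.
  For all but at most $\ell+r$ values of $t\in\{t_1,\dots,t_2\}$,
  this word lies inside the stretch.
  Hence $R_N^y=O(M^{-1/3})$ uniformly in $y$ and in the path, which gives (ii).

  If some $\chi_t$ in \eqref{eq:G} is $1$,
  each transition $e$ occurs by step $N$ at least $q_eM-M^{2/3}\ge\kappa N$ times.
  This gives (iii).

  By Hoeffding's inequality for finite ergodic chains \cite{Glynn/Ormoneit:2002},
  a given stretch is bad with $\P_\infty$-probability $\exp(-\Omega(M^{1/3}))$.
  At most $2M^2$ stretches enter the definition of $\chi_N$, which gives (iv).
\end{proof}

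By (i) and (ii), p-values drawn from the density $1+G_N^y/(1+\eta)$
are exactly uniform under every stationary distribution.
Unlike conformal p-values, they are not independent of the summary,
and this could spoil later blocks.
The next lemma says that the total trace left in the summary by all earlier blocks is small.
It is proved in Appendix~\ref{app:trace}.

\begin{lemma}\label{lem:trace}
  For every $\eta\in(0,1)$ there is $g$ such that, for every $\ell$,
  the following holds for all sufficiently large $N_*$.
  Let $\mathcal N:=\{N_*+k(\ell+g):k=0,1,\dots\}$.
  If $n\in\mathcal N$ and $T_n$ is regular, then
  \[
    \sum_{N\in\mathcal N,\ N<n}\;
    \sup_{y\in[0,1]^\ell}\bigl|\E(G_N^y\mid T_n)\bigr|
    \le\eta.
  \]
\end{lemma}

It is essential that the gap $g$ does not depend on the block length $\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
  Fix $\eta\in(0,1/4)$ and put $\theta:=(1-\eta)/(1+\eta)$.
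  Take $g$ from Lemma~\ref{lem:trace}, and a large $\ell$ to be specified below.
  Draw $N_*$ uniformly from $\ell+g$ consecutive integers,
  all large enough for Lemmas~\ref{lem:block} and~\ref{lem:trace}.
  The blocks are $\{N+1,\dots,N+\ell\}$, $N\in\mathcal N$.
  Outside the blocks, $p_n$ is a fresh uniform random number.

  At a step $n\in\mathcal N$ compute
  \begin{equation}\label{eq:F}
    F_n
    :=
    1+\theta\sum_{N\in\mathcal N,\ N<n}
    \E(G_N^y\mid T_n)\Big|_{y=(p_{N+1},\dots,p_{N+\ell})}.
  \end{equation}
  If $T_n$ is not regular, fill the next block with fresh uniform random numbers.
  Otherwise $|F_n-1|\le\eta$.
  In this case draw a \emph{surrogate past} uniformly from the paths with summary $T_n$,
  and generate $(p_{n+1},\dots,p_{n+\ell})$ from the density
  \begin{equation}\label{eq:density}
    y\mapsto1+\theta G_n^y/F_n,
  \end{equation}
  where $G_n^y$ is evaluated on the surrogate past followed by the actual new observations.
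  This function is nonnegative, since $G_n^y\ge-1-\eta$.
  The densities \eqref{eq:density} for different lengths $j$ of $y$ are consistent,
  and the $j$th is known at step $n+j$.
  So the p-values can be generated online.

  \emph{Validity.}
  Condition on $N_*$, and let the data be any Markov chain of order $r$.
  We claim that, for $n\in\mathcal N$,
  the conditional density of $(p_1,\dots,p_n)$ given $T_n$ is $F_n$.
  This is clear for $n=N_*$.
  Suppose it holds for $n$, and let $n':=n+\ell+g$
  and $\mathcal G:=\sigma(T_n,z_{n+1},\dots,z_{n'})$.
  Given $T_n$, the later observations are independent of everything up to step $n$.
  So the density of $(p_1,\dots,p_n)$ given $\mathcal G$ is still $F_n$,
  and $T_n$ can be replaced by $\mathcal G$ in \eqref{eq:F}.
  Multiplying by \eqref{eq:density} and averaging over the surrogate past,
  we find that the density of $(p_1,\dots,p_{n'})$ given $\mathcal G$ is
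  \[
    F_n+\theta\,\E(G_n^y\mid\mathcal G)\Big|_{y=(p_{n+1},\dots,p_{n+\ell})}.
  \]
  By Lemma~\ref{lem:block}(iii), this formula also holds when $T_n$ is not regular.
  Since $T_{n'}$ is $\mathcal G$-measurable,
  averaging the formula given $T_{n'}$ yields $F_{n'}$, which proves the claim.

  If the chain is stationary, Lemma~\ref{lem:block}(i) shows that
  the average of \eqref{eq:F} over $T_n$, for fixed $p_1,\dots,p_n$, equals $1$.
  So the p-values are independent and uniform.
  Draw $\hat s_0\sim\pi$ independently and define recursively
  $\hat z_n:=\varphi(\hat s_{n-1},p_n)$,
  where $\hat s_n$ are the states of the sequence $\hat z$.
  This sequence has distribution $\P_\infty$,
  and so the LRM $\bar S$ computed from it satisfies (V).

  \emph{Efficiency.}
  We work under $\P_\infty$.
  Call a block \emph{faithful} if $\varphi(s_{t-1},p_t)=z_t$ at all its steps $t$.
  The surrogate past has the same distribution as the true one,
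  so it has $\chi_n=1$ with probability at least $1-\eta$.
  When $\chi_n=1$, on the set $\{y:H_n^y=0\}$ we have $G_n^y\le-1+\eta$,
  and there the density \eqref{eq:density} is at most $1-\theta^2\le4\eta$.
  Hence, given $N_*$, each block is faithful with probability at least $1-5\eta$.

  If $r$ consecutive p-values in a faithful block are below $q$,
  then both $s_t$ and $\hat s_t$ become $(0,\dots,0)$,
  and they stay equal until the end of the block.
  Choose $k$ so large that $k$ independent uniform numbers contain such a run
  with probability at least $1-\eta$.
  Then choose $\ell$ so that $(\ell-k-N_1)/(\ell+g)\ge1-\eta$.
  For all large $N_0$, the random choice of $N_*$ puts the steps $N_0-k+1,\dots,N_0+N_1$
  into one block with probability at least $1-\eta$.
  So, with probability at least $1-7\eta$,
  we have $\hat s_t=s_t$ for $N_0\le t\le N_0+N_1$.
  All likelihood ratios are at most $1/q$,
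  and Lemma~\ref{lem:transfer} gives $d_{N_0,N_1}(S,\bar S)\le7\eta q^{-N_1}$.
  Taking $\eta$ small enough, we obtain (E).
\end{proof}

\section{Markov chains with an arbitrary initial state}
\label{sec:arbitrary}

In this section ``perfectly valid'' refers to the class of all Markov chains of order $r$
on the finite space $\Z$, with all initial distributions.
An ergodic chain forgets its initial state exponentially fast,
so one might expect this enlargement of the class to be harmless for late changepoints.
We will see that it is not.

Call a procedure $Y$ \emph{blind} if, for every $n$,
its history $Y^n$ is independent of the current state $s_n$ under $\P_\infty$.
This condition involves only the soft model.

\begin{proposition}\label{prop:blind}
  Every perfectly valid procedure is blind.
\end{proposition}

The reason is the completeness of the summary for a fixed initial state,
a question studied by Denny and Wright \cite{Denny/Wright:1978}.
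We make no claim of novelty for completeness, but give a short proof covering all orders.

\begin{proof}
  Fix $s_0$, $n$, and an event $E$ determined by $Y^n$.
  Let $\alpha$ be the common value of its probability.
  Let $K:=|\Z|^r$, and let $A$ be the $K\times K$ matrix
  with an indeterminate in each position corresponding to a transition and zeros elsewhere.
  Define a row vector $\Phi(A)$ of polynomials by
  \[
    \Phi_j(A)
    :=
    \sum_{s_1,\dots,s_n:\ s_n=j}
    \bigl(\P(E\mid s_0,\dots,s_n)-\alpha\bigr)\prod_{t=1}^nA_{s_{t-1}s_t},
  \]
  the sum being over paths.
  Perfect validity gives $\sum_j\Phi_j(P)=0$ for every stochastic matrix $P$ of this form.
  It suffices to prove that each $\Phi_j$ vanishes,
  since then $\P_\infty(E,s_n=j\mid s_0)=\alpha\P_\infty(s_n=j\mid s_0)$.

  Give the indeterminates positive values,
  and let $\lambda$ and $v$ be the Perron root and right Perron vector of $A$.
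  The matrix $P_{ij}:=A_{ij}v_j/(\lambda v_i)$ is stochastic,
  and $\Phi_j(P)=\Phi_j(A)v_j/(\lambda^nv_{s_0})$.
  Hence $\Phi(A)v=0$.
  The columns of the adjugate $\adj(\lambda I-A)$ are multiples of $v$.
  So the $j$th component $\Psi_j(A,x)$ of $\Phi(A)\adj(xI-A)$ vanishes at $x=\lambda$,
  as does $D(A,x):=\det(xI-A)$.

  The polynomial $D$ is irreducible over the field $\R(A)$ of rational functions.
  Indeed, by Gauss's lemma a factorization could be taken to have factors
  that are polynomial in $A$ and monic in $x$.
  A de Bruijn sequence \cite{BEST:1951} gives a cycle visiting every state once.
  Put $t$ on one of its edges, $1$ on its other edges, and $0$ elsewhere.
  Then $D$ becomes $x^K-t$, which has no such factorization in $\R[t,x]$.

  The degree of $\Psi_j$ in $x$ is less than $K$.
  If $\Psi_j\ne0$, then $\Psi_j$ and $D$ are coprime over $\R(A)$,
  and some combination of them with polynomial coefficients
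  is a nonzero polynomial in $A$ alone.
  Substituting $x=\lambda$ shows that this polynomial vanishes
  for all positive values of the indeterminates, which is impossible.
  So $\Psi_j=0$, and its coefficient of $x^{K-1}$ is $\Phi_j$.
\end{proof}

Our next result is a converse.
It applies to arbitrary procedures, whether they output alarms, p-values, or martingales.

\begin{theorem}\label{thm:blind}
  Fix a Markov soft model of order $r$ on a finite $\Z$.
  For every blind procedure $Y$ there is a procedure $\bar Y$ whose distribution,
  under every Markov chain of order $r$ with any initial distribution,
  is that of $Y$ under $\P_\infty$,
  and which satisfies
  \begin{equation}\label{eq:rate}
    d_{N_0,N_1}(Y,\bar Y)\le C\frac{N_1}{\sqrt{N_0}}
    \qquad\text{for all }N_0,N_1\ge1.
  \end{equation}
  The constant $C$ depends only on $\Z$, $r$, and $Q_0$.
\end{theorem}

We call $\bar Y$ the \emph{conformal version} of $Y$.
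The scale $N_1\sim\sqrt{N_0}$ in \eqref{eq:rate} is the one that appears
in \cite[Theorem~5]{Vovk/etal:2024} for independent Bernoulli observations.

\begin{proof}
  The procedure $\bar Y$ runs $Y$ on a \emph{shadow path} $\omega_n$,
  which has $n$ transitions and ends in the true state $s_n$.
  Initially $\omega_0:=s_0$.
  Let $e_n$ be the $n$th true transition.
  Let $B$ be its distribution given $T_n$, which is the same for all chains,
  and let $B_0$ be its distribution given $s_n$ under $\P_\infty$.
  Step $n$ is as follows.
  \begin{itemize}
  \item
    With probability $\min(1,B_0(e_n)/B(e_n))$, set $\hat e:=e_n$.
  \item
    Otherwise make a \emph{repair}.
    Draw $\hat e$ with probabilities proportional to $(B_0-B)^+$,
    and let $i$ be the state from which it starts.
    Redraw $\omega_{n-1}$ from the $\P_\infty$-distribution of the path $s_0,\dots,s_{n-1}$
    given that it ends in $i$
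    and that $Y^{n-1}$ equals the outputs $\bar Y^{n-1}$ already made.
  \item
    Append $\hat e$ to $\omega_{n-1}$ to obtain $\omega_n$.
    Draw $\bar Y_n$ from the distribution of $Y_n$
    given the path $\omega_n$ and the previous outputs $\bar Y^{n-1}$.
  \end{itemize}

  Let $\Pi_n^j$ be the joint $\P_\infty$-distribution of the path up to step $n$ and of $Y^n$,
  given $s_n=j$.
  We claim that, under any chain of order $r$ and given $T_n$,
  the pair $(\omega_n,\bar Y^n)$ has distribution $\Pi_n^{s_n}$.
  This is trivial for $n=0$.
  Suppose it holds for $n-1$.
  By the Markov property, $(\omega_{n-1},\bar Y^{n-1})$ still has distribution $\Pi_{n-1}^{s_{n-1}}$
  when we also condition on $e_n$, on whether a repair is made, and on $\hat e$.
  By blindness, the marginal distribution of the outputs under $\Pi_{n-1}^j$
  does not depend on $j$.
  So a repair turns $\Pi_{n-1}^{s_{n-1}}$ into exactly $\Pi_{n-1}^i$.
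  Thus, with or without a repair,
  the distribution of the pair given $(T_n,\hat e)$ is $\Pi_{n-1}^i$,
  where $i$ is the start of $\hat e$.
  Given $T_n$, the transition $\hat e$ has distribution $B_0$.
  By the Markov property of $\P_\infty$, appending $\hat e$ and drawing $\bar Y_n$
  produces $\Pi_n^{s_n}$, and the claim follows.
  Using blindness once more, we see that $\bar Y^n$ has the required distribution.

  Under $\P_{N_0}$ we have $s_{N_0}\sim\pi$.
  By the claim, $(\omega_{N_0},\bar Y^{N_0})$ is then distributed
  as the true path together with $Y^{N_0}$.
  The later observations depend on either pair only through $s_{N_0}$,
  and until the next repair $\bar Y$ treats them exactly as $Y$ does.
  Therefore $d_{N_0,N_1}(Y,\bar Y)$ is at most the probability of a repair
  at one of the steps $N_0+1,\dots,N_0+N_1$.
  In Appendix~\ref{app:count} this probability is bounded by $CN_1/\sqrt{N_0}$.
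\end{proof}

An IID soft model with positive probabilities on $\Z$ is a Markov soft model of every order.
In this case the cost of perfect validity has a simple description.

\begin{corollary}\label{cor:lag}
  Consider an IID soft model with positive probabilities on a finite $\Z$.
  \begin{itemize}
  \item[(a)]
    For every perfectly valid $Y$ and every $n\ge r$,
    there is a randomized function of $(s_0,z_1,\dots,z_{n-r})$
    having the same distribution as $Y^n$ under $\P_{N_0}$,
    simultaneously for all $N_0\le\infty$.
    In particular, perfect validity is not free if $Q_0\ne Q_1$.
  \item[(b)]
    The delayed LRM $S_{\max(n-r,0)}$ is blind,
    and so it has a perfectly valid version satisfying \eqref{eq:rate}.
  \end{itemize}
\end{corollary}

\begin{proof}
  If $N_0\ge n-r$, the density of $\P_{N_0}$ with respect to $\P_\infty$ up to step $n$
  is a function of $s_n$.
  By Proposition~\ref{prop:blind}, $Y^n$ has the same distribution for all such $N_0$.
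  Now run $Y$ on $s_0,z_1,\dots,z_{n-r}$ followed by $r$ fresh draws from $Q_1$.
  Under $\P_{N_0}$ this input has distribution $\P_{\min(N_0,n-r)}$,
  which proves the first statement of (a).
  The second follows on taking $N_1=1$:
  the distribution of $S^{N_0+1}$ is shifted by the change,
  by a positive amount that does not depend on $N_0$,
  whereas that of $Y^{N_0+1}$ is not.
  Part (b) is immediate from the independence of the observations.
\end{proof}

For a general Markov soft model, a fixed delay need not make a procedure blind.
We use instead a strong stationary time \cite{Aldous/Diaconis:1987}.
Let $P^r_{ij}>0$ be the $r$-step transition probabilities of the states under $Q_0$,
and let $\lambda_-$ and $\lambda_+$ be the smallest and largest of the ratios $P^r_{ij}/\pi_j$.
The \emph{waiting CUSUM procedure} runs the standard one until it reaches its threshold
and then performs consecutive trials of $r$ steps each.
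A trial in which the chain moves from $i$ to $j$ succeeds with probability $\lambda_-\pi_j/P^r_{ij}$.
At the first success the procedure raises an alarm and restarts.
Its only output is whether there is an alarm.

\begin{corollary}\label{cor:CUSUM}
  The waiting CUSUM procedure is blind.
  For its conformal version, under every Markov chain of order $r$,
  the times between alarms are IID.
  Each is distributed as the $\P_\infty$-run length $\tau_1$ of the standard CUSUM procedure
  plus an independent wait with mean $r/\lambda_-$.
\end{corollary}

\begin{proof}
  Under $\P_\infty$, given everything before a trial,
  the trial succeeds and ends in $j$ with probability $\lambda_-\pi_j$.
  So the number of trials is geometric and independent of the past.
  Moreover, given any event
  \begin{equation}\label{eq:alarms}
    \{\text{the first $k$ alarms are at }t_1<\dots<t_k\},\qquad k\ge0,
  \end{equation}
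  the chain is stationary from step $t_k$ on (with $t_0:=0$).
  An event specifying all alarms up to step $n$
  is an event \eqref{eq:alarms} with $t_k\le n$
  minus a disjoint union of such events contained in it.
  It is therefore independent of $s_n$.
  It remains to apply Theorem~\ref{thm:blind}.
\end{proof}

On any data, a trial succeeds with probability at least $\lambda_-/\lambda_+$.
So the mean wait after a change is at most $r\lambda_+/\lambda_-$, whatever the threshold $c$.
For $Q_0\ne Q_1$, the standard CUSUM procedure reaches its threshold
within $O(\ln c)$ steps of the change with high probability.
Hence \eqref{eq:rate} covers the detection delay as soon as $N_0/\ln^2c\to\infty$.

\begin{remark}
  Some restriction on $\Z$ is needed in this section.
  Any sequence with distinct entries is the path of a deterministic first-order chain.
  So if $Q_0$ and $Q_1$ are non-atomic distributions on $\R$,
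  a procedure that is perfectly valid for all Markov chains on $\R$
  produces outputs independent of the data under the IID soft model $(Q_0,Q_1)$.
\end{remark}

\section{Finite dependence and mixing}
\label{sec:mixing}

Now $\Z$ is any standard Borel space and the soft model is IID.
For a stationary sequence, extended to all integer times,
let $\beta(g)$, $g\ge0$, be the total variation distance
between the joint distribution of $(z_i)_{i\le0}$ and $(z_i)_{i>g}$
and the product of their distributions.
The sequence is \emph{$m$-dependent} if $\beta(m)=0$.
Examples are moving averages of order $m$ with arbitrary IID innovations
and, more generally, functions of $m+1$ consecutive IID variables.
For a nonincreasing $\bar\beta\ge0$,
let $\mathcal M(\bar\beta)$ be the class of stationary distributions
with $\beta(g)\le\bar\beta(g)$ for all $g$.
The two theorems of this section show that, when $Q_0\ne Q_1$,
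perfect validity for $\mathcal M(\bar\beta)$ is free
if and only if $\bar\beta$ vanishes somewhere.

\begin{theorem}\label{thm:finite}
  For every $m\ge0$ and every IID soft model,
  perfect validity for the class of all stationary $m$-dependent sequences is free.
\end{theorem}

Separating blocks by gaps to make them independent is a classical device.
To avoid waiting for the end of a block,
we use conformal p-values within categories,
as in Mondrian conformal prediction \cite{Vovk/etal:2022book},
the category being the part of the block already seen.
We need the basic property of conformal p-values \cite[Theorem~11.1]{Vovk/etal:2022book}:
if $a_1,a_2,\dots$ are IID real random variables
and $U_1,U_2,\dots$ are independent uniform numbers, also independent of the $a_i$,
then the variables
\begin{equation}\label{eq:p}
  \frac{|\{i\le n:a_i<a_n\}|+U_n|\{i\le n:a_i=a_n\}|}{n},
  \qquad n=1,2,\dots,
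\end{equation}
are independent and uniform on $[0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
  Let $f$ be the betting function of \cite{Vovk/etal:2024},
  that is, a nonincreasing function mapping the uniform distribution on $[0,1]$
  to the distribution of $L$ under $Q_0$.
  With fresh uniform numbers $U'_n$, put
  \[
    u_n:=Q_0(\{z:L(z)>L_n\})+U'_n\,Q_0(\{z:L(z)=L_n\}).
  \]
  Under $\P_\infty$ the $u_n$ are independent and uniform, and $f(u_n)=L_n$ a.s.
  Fix an integer $\ell$ and call $a_n:=\lceil\ell u_n\rceil$ the \emph{digit} at step $n$.

  Divide time into blocks of $\ell$ steps separated by gaps of $m$ steps,
  after an initial gap whose length is uniform on $\{0,\dots,\ell+m-1\}$.
  In the gaps, $p_n$ is a fresh uniform number.
  The \emph{category} of a step inside a block
  is the string of the preceding digits of that block.
  At such a step, compute $p_n$ by \eqref{eq:p}
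  from the subsequence of digits having the same category.
  Set $\bar S_n:=f(p_1)\cdots f(p_n)$.

  Suppose the data are stationary and $m$-dependent, and condition on the initial gap.
  The blocks of digits are then IID.
  Let $\mathcal H_j$ be generated by the first $j$ digits of all blocks, past and future,
  and by the numbers $U_n$ used at these positions.
  The p-values at positions $1,\dots,j$ are $\mathcal H_j$-measurable.
  Given $\mathcal H_{j-1}$, the categories at position $j$ are fixed,
  the digits at position $j$ are independent,
  and those in one category are identically distributed.
  So, given $\mathcal H_{j-1}$, all p-values at position $j$ are independent and uniform.
  By induction on $j$, all p-values are independent and uniform, which gives (V).

  Under $\P_\infty$ the digits are independent and uniform on $\{1,\dots,\ell\}$,
  and each of the finitely many categories occurs infinitely often.
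  By the strong law of large numbers, almost surely,
  $|p_n-u_n|\le2/\ell$ for all sufficiently late steps inside blocks.
  Let $\mathbf p$ and $\mathbf u$ be the vectors of $p_n$ and $u_n$ for $N_0<n\le N_0+N_1$.
  Both are uniform on $[0,1]^{N_1}$.
  For large $N_0$, these steps meet a gap with probability at most $mN_1/\ell$.
  Choose a continuous $\psi$ on $[0,1]^{N_1}$
  within $\epsilon/3$ of $f\otimes\dots\otimes f$ in $L^1$.
  By Lemma~\ref{lem:transfer},
  \[
    d_{N_0,N_1}(S,\bar S)
    \le
    2\epsilon/3+\E_\infty|\psi(\mathbf p)-\psi(\mathbf u)|.
  \]
  Since $\psi$ is bounded and uniformly continuous,
  the upper limit of the last term as $N_0\to\infty$ is at most $\epsilon/3$ when $\ell$ is large.
  This gives (E).
\end{proof}

In the opposite direction,
any dependence of unbounded range allowed by $\bar\beta$
forces a perfectly valid procedure to ignore almost all of its input.

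\begin{theorem}\label{thm:mixing}
  Let $\bar\beta(g)>0$ for all $g$.
  Let $Y$ be perfectly valid for $\mathcal M(\bar\beta)$,
  and let $\nu_n$ be the common distribution of $Y^n$.
  Then, for every data sequence $x\in\Z^n$ and every measurable $A$,
  \begin{equation}\label{eq:domination}
    \P\bigl(Y^n\in A\mid(z_1,\dots,z_n)=x\bigr)\le(2n-1)\,\nu_n(A).
  \end{equation}
  Consequently, for every IID soft model and fixed $N_1$ and $\epsilon>0$,
  there are only $O(\ln n)$ changepoints $N_0\le n$
  for which the $\P_{N_0}$-distribution of $Y^{N_0+N_1}$
  is at total variation distance more than $\epsilon$ from $\nu_{N_0+N_1}$.
\end{theorem}

\begin{proof}
  Start from a two-sided IID sequence with distribution $Q_0$,
  and mark each time independently with probability $\delta$.
  Beginning at each mark, overwrite $n$ observations by $x$,
  with later marks taking precedence.
  The resulting sequence is stationary and has $\beta(g)=0$ for $g\ge n-1$.
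  Ignoring the marks at nonpositive times changes $(z_i)_{i>0}$
  with probability at most $n\delta$ and makes it independent of $(z_i)_{i\le0}$.
  So $\beta(g)\le2n\delta$ for all $g$,
  and the sequence belongs to $\mathcal M(\bar\beta)$ for all small $\delta\ge0$.

  Only the marks at the $2n-1$ times $2-n,\dots,n$ affect $Y^n$.
  The probability of $\{Y^n\in A\}$ is therefore a polynomial in $\delta$,
  and it equals $\nu_n(A)$ for small $\delta$.
  Differentiating at $\delta=0$ gives
  \[
    \sum_{t=2-n}^n\bigl(\alpha_t-\nu_n(A)\bigr)=0,
  \]
  where $\alpha_t\ge0$ is the probability of $\{Y^n\in A\}$ when the only mark is at $t$.
  The left-hand side of \eqref{eq:domination} is $\alpha_1$, and \eqref{eq:domination} follows.

  By \eqref{eq:domination}, the mutual information under $\P_\infty$
  between $Y^n$ and $(z_1,\dots,z_n)$ is at most $\ln(2n)$.
  Let $I_{N_0}$ be the mutual information between $Y^{N_0+N_1}$
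  and the window $w:=(z_{N_0+1},\dots,z_{N_0+N_1})$.
  Mutual information is superadditive over independent inputs.
  Splitting the windows into $N_1$ families of disjoint ones, we obtain
  \begin{equation}\label{eq:information}
    \sum_{N_0\le n-N_1}I_{N_0}\le N_1\ln(2n).
  \end{equation}
  Let $D(w)$ be the total variation distance
  between $\nu_{N_0+N_1}$ and the distribution of $Y^{N_0+N_1}$ given $w$.
  The latter is the same under $\P_\infty$ and $\P_{N_0}$.
  By Pinsker's inequality, $\E_\infty D\le\sqrt{I_{N_0}/2}$.
  Choose $\Lambda$ so that the likelihood ratio of a window exceeds $\Lambda$
  with $Q_1^{N_1}$-probability at most $\epsilon/2$.
  The distance in the statement is at most
  $\E_{N_0}D\le\epsilon/2+\Lambda\sqrt{I_{N_0}/2}$.
  It can exceed $\epsilon$ only if $I_{N_0}>\epsilon^2/(2\Lambda^2)$,
  and \eqref{eq:information} completes the proof.
\end{proof}

\section{Conclusion}
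\label{sec:conclusion}

The combination of perfect validity and asymptotic efficiency is not confined to IID data.
Up to an arbitrarily small loss over a fixed horizon,
it extends to stationary Markov chains of a given order on a finite alphabet
and, for IID soft models, to stationary $m$-dependent sequences.
We found two distinct obstructions to extending it further.
An arbitrary initial state hides the current state of a Markov chain,
and dependence of unbounded range hides almost everything.
Both concern exact distributions of outputs,
and they do not rule out procedures that merely bound the frequency of false alarms.

Several questions remain open.
\begin{itemize}
\item
  The procedure of Theorem~\ref{thm:stationary} depends on $\epsilon$ and $N_1$.
  Is there a single procedure satisfying (E) with $\epsilon=0$ for all $N_1$?
\item
  How large must $N_0$ be in Theorems~\ref{thm:stationary} and~\ref{thm:finite}?
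  Our constructions need a number of observations exponential in the block length,
  whereas \eqref{eq:rate} is polynomial.
\item
  Which of the results for Markov chains carry over to autoregressions,
  with Gaussian or arbitrary innovations?
\item
  Can the procedures be simplified enough to be used in practice?
\end{itemize}

\appendix
\section{Counting paths and the probability of a repair}
\label{app:count}

Fix the summary $T_n$ of some path.
Let $v(e)$ be the end of the transition $e$,
and let $d_v:=\sum_{e:v(e)=v}n_e$ be the number of entries into the state $v$.
By Whittle's formula \cite{Whittle:1955},
or by the BEST theorem \cite{BEST:1951} applied to the reversed path,
the number of paths with this summary is
\begin{equation}\label{eq:Whittle}
  W
  =
  \Theta\,\frac{d_{s_0}!\prod_{v\ne s_0}(d_v-1)!}{\prod_en_e!},
  \qquad
  \Theta:=\sum_{\mathcal T}\prod_{e\in\mathcal T}n_e\ge1.
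\end{equation}
Here $v$ ranges over the visited states,
and $\mathcal T$ over the trees spanning these states and directed away from $s_0$.

We first finish the proof of Theorem~\ref{thm:blind}.
Let $j:=s_n$ and $v(e)=j$.
The probability $B(e)$ is the ratio of the values of $W$
after and before decreasing $n_e$ by $1$.
If $n_e\ge2$, this operation keeps the set of visited states
and multiplies $\Theta$ by at least $(n_e-1)/n_e$.
Hence $B(e)\ge(n_e-1)/d_j$, and this is trivially true for $n_e\le1$ as well.
So $B$ is within $|\Z|/d_j$ of the distribution $(n_e/d_j)$ in total variation.

Put $\Delta_n:=\sum_e|n_e-nq_e|$, the sum being over all transitions.
Since $B_0(e)=q_e/\pi_j$,
the distribution $(n_e/d_j)$ is within $\Delta_n/(n\pi_j)$ of $B_0$.
Since $d_j\ge1$ and $|d_j-n\pi_j|\le\Delta_n$,
we also have $1/d_j\le(1+\Delta_n)/(n\pi_j)$.
On any data, therefore, the probability of a repair at step $n$ is
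\[
  \left(1-\frac{B_0(e_n)}{B(e_n)}\right)^+
  \le
  \frac{(B(e_n)-B_0(e_n))^+}{B_0(e_n)}
  \le
  C_1\frac{1+\Delta_n}{n}.
\]
Covariances under $\P_\infty$ decay geometrically,
so the transition counts at step $N_0$ have variances $O(N_0)$.
Each further step changes $\Delta_n$ by at most $2$.
Thus $\E_{N_0}\Delta_n\le C_2\sqrt{N_0}+2N_1$ for $N_0<n\le N_0+N_1$.
The constants $C_1$ and $C_2$ depend only on $\Z$, $r$, and $Q_0$.
Summing over $n$ gives \eqref{eq:rate} when $N_1\le\sqrt{N_0}$.
Otherwise \eqref{eq:rate} is trivial for $C\ge1$.

We will also need the following consequence of \eqref{eq:Whittle}.
The multinomial coefficient $d_v!/\prod_{v(e)=v}n_e!$
is at least $(n+1)^{-|\Z|}\prod_{v(e)=v}(d_v/n_e)^{n_e}$.
So, for a regular $T_n$,
\begin{equation}\label{eq:types}
  \frac1W\le(n+1)^{|\Z|^r+|\Z|^{r+1}}\prod_e\left(\frac{n_e}{d_{v(e)}}\right)^{n_e}.
\end{equation}
The product is the probability of any path with summary $T_n$
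under the chain that runs backwards from $s_n$
with transition probabilities $n_e/d_{v(e)}\ge\kappa$.

\section{Proof of Lemma~\ref{lem:trace}}
\label{app:trace}

The main step is to show that a uniformly random path with a regular summary
is almost stationary away from its ends, with a small \emph{relative} error.
We use path switching in the style of Karlin and McGregor \cite{Karlin/McGregor:1959}.
In this appendix all probabilities and expectations are conditional on a fixed regular $T_n$.

\begin{lemma}\label{lem:shift}
  There are $C$ and $\rho\in(0,1)$, depending only on $\Z$, $r$, and $\kappa$,
  with the following property.
  Let $0\le a<b<n$ and $b-a\le n/2$, and put $h:=\min(a,n-b-1)$.
  For a function $\psi\ge0$, let $X:=\psi(s_a,\dots,s_b)$
  and $X':=\psi(s_{a+1},\dots,s_{b+1})$.
  Then
  \[
    |\E X-\E X'|\le C\rho^h(\E X+\E X')+C\rho^n\max\psi.
  \]
\end{lemma}

\begin{proof}
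  By increasing $C$ we may assume that $n$ is large.
  Let $E$ be the set of paths for which there are $0\le i\le j\le h$ with
  \[
    s_i=s_{b+i},\qquad s_j=s_{b+j+1}.
  \]
  Let $E'$ be the set of paths for which there are $0\le i\le j\le h$ with
  \[
    s_i=s_{b+1+i},\qquad s_{j+1}=s_{b+1+j}.
  \]
  For a path in $E$, take the smallest $i$ and then the smallest $j$.
  Exchange the pieces $s_i,\dots,s_j$ and $s_{b+i},\dots,s_{b+j+1}$,
  which have the same first state and the same last state.
  The new path $\tilde s$ has the same summary,
  and the segment $s_a,\dots,s_b$ has moved one step to the right.
  Moreover,
  \begin{align*}
    (\tilde s_t,\tilde s_{b+1+t})&=(s_t,s_{b+t})&&\text{for }0\le t\le i,\\
    (\tilde s_{t+1},\tilde s_{b+1+t})&=(s_{b+t+1},s_t)&&\text{for }i\le t\le j.
  \end{align*}
  So $\tilde s\in E'$, with the same smallest $i$ and $j$.
  The analogous exchange on $E'$ is the inverse map.
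  Hence $\E(X\III_E)=\E(X'\III_{E'})$,
  and it suffices to bound $\E(X\III_{E^c})$ and $\E(X'\III_{(E')^c})$.

  Let $k:=2r+1$.
  Cut $[0,a]$ and $[b,n]$, starting from their left ends,
  into \emph{slots} of $k$ transitions, ignoring the remainders.
  There are at least $n/(2k)-2$ slots.
  A slot is \emph{quiet} if its first $r+1$ new letters are $0$.
  For each pair of end states there is exactly one quiet content.
  Suppose that, for some $u\le h/k$, the $u$th slots of both intervals are quiet.
  Then the path is in $E$, as we can take $i=j=(u-1)k+r$.

  Call a path \emph{rich} if each quiet content fills at least $\kappa'n$ slots,
  where $\kappa':=\kappa^{r+k}/(10k)$.
  Consider the backward chain in \eqref{eq:types}.
  Given its path from $r$ steps to the right of a slot onwards,
  it puts a prescribed content into that slot with probability at least $\kappa^{r+k}$.
  Using every second slot, we see that the number of slots with this content
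  dominates a binomial variable with at least $n/(5k)$ trials
  and success probability $\kappa^{r+k}$.
  By the Chernoff bound and \eqref{eq:types},
  the probability given $T_n$ that the path is not rich is exponentially small in $n$.

  Now condition on all states outside the interiors of the slots
  and on the multiset of the slot contents.
  This determines $X$ and whether the path is rich.
  The contents are permuted uniformly among the slots having the same end states.
  Inspect the first slots of the two intervals, then the second slots, and so on.
  For a rich path, as long as at most $\kappa'n/2$ slots have been inspected,
  the next one is quiet with conditional probability at least $\kappa'/2$.
  So the conditional probability of $E^c$ is at most
  \[
    \left(1-\kappa'^2/4\right)^{\min(\lfloor h/k\rfloor,\lfloor\kappa'n/4\rfloor)},
  \]
  which is exponentially small in $h$, because $h\le n$.
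  Thus, for suitable $C$ and $\rho$,
  \[
    \E(X\III_{E^c})\le C\rho^h\,\E X+\tfrac12C\rho^n\max\psi.
  \]
  The same argument with the intervals $[0,a+1]$ and $[b+1,n]$
  gives the same bound for $X'$ and $E'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
  Fix $N\in\mathcal N$ with $N<n$, so that $n-N-\ell\ge g$, and fix $y\in[0,1]^\ell$.
  In the notation of \eqref{eq:G}, let $X_t$ be either $\chi_tH_t^y$ or $\chi_t$,
  and put $\mu_t:=\E X_t$ for $N-\ell-M<t\le N$.
  The variable $X_t$ is a fixed function of $s_{t-2M},\dots,s_{t+\ell}$
  with values in $[0,q^{-\ell}]$.
  For large $N_*$ we have $t-2M\ge N/2$ and $2M+\ell\le n/2$.
  Let $V:=\max_t\mu_t-\min_t\mu_t$.
  Applying Lemma~\ref{lem:shift} to consecutive values of $t$ and summing, we obtain
  \[
    V\le\delta_N\max_t\mu_t+Cq^{-\ell}n\rho^n,
    \qquad
    \delta_N:=\frac{2C}{1-\rho}\left(\rho^{N/2}+\rho^{n-N-\ell}\right).
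  \]
  By Lemma~\ref{lem:block}(ii), the average of $X_t$ over $t\in J$
  is at most $1+\eta\le2$ on every path.
  Hence $\max_t\mu_t\le2+V$.
  If $g$ and $N_*$ are large enough to ensure $\delta_N\le1/2$, it follows that
  \[
    V\le4\delta_N+2Cq^{-\ell}n\rho^n.
  \]

  By \eqref{eq:G}, $\E G_N^y$ is the difference of the values
  of $\mu_N-\frac1M\sum_{t\in J}\mu_t$ for the two choices of $X_t$.
  So $|\E G_N^y|\le8\delta_N+4Cq^{-\ell}n\rho^n$, uniformly in $y$.
  Summing over $N$, we bound the sum in Lemma~\ref{lem:trace} by
  \[
    \frac{16C}{1-\rho}
    \left(\frac{\rho^g}{1-\rho}+\frac{\rho^{N_*/2}}{1-\sqrt\rho}\right)
    +4Cq^{-\ell}n^2\rho^n.
  \]
  Since $C$ and $\rho$ do not depend on $\ell$,
  we can choose $g$, independently of $\ell$,
  so that the term containing $\rho^g$ is at most $\eta/2$.
  For any $\ell$, the other terms add up to at most $\eta/2$
  for all $n\ge N_*$ once $N_*$ is large.
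\end{proof}

\end{document}
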